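# Adaptive Variance Reduction at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under variance reduction, AdaGrad-type step sizes converge to a positive limit. We ask where they stop and when a run has settled. We show that sampling noise can carry the step size to a point where the Lyapunov exponent of the method vanishes. The run then appears to have converged, but its error later returns to a constant level. For a general class of estimators, in any dimension, the probability of such a late relapse is not exponentially small. For JAGUAR and EF21 on a scalar quadratic it is at least polynomial, and for random initial data we find the exact exponents. The limiting step lies within $u$ of the edge with probability $\Theta(u^2)$. When at least half of the coordinates are refreshed, a relapse after time $T$ has probability $\Theta(1/T)$. Almost every run then converges linearly, yet the expected settling time is infinite.

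## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$ and the scheme

$$x^{t+1}=x^t-\gamma_tg^t,\qquad \gamma_t=h\Big(s_0+\sum_{i=0}^{t}\|g^i\|^2\Big),\tag{1}$$

where $g^t$ is a variance-reduced estimator of $\nabla f(x^t)$ and $s_0\ge0$. The rule $h$ is any $C^1$ function on $(0,\infty)$ with $h'<0$ and $h(\infty)=0$.

Shestakov, Parfenov and Beznosikov [2025] analyze $h(s)=\eta s^{-\alpha}$ with $\alpha<1/3$ and $s_0=0$, for finite-sum, distributed and coordinate estimators. Their statement ends the sum at $t-1$, which leaves $\gamma_0$ undefined. We end it at $t$, as the key estimates in their proof do.

In their experiments the step sizes level off, at values no smaller than the theoretical ones. Nothing in (1) forces the limit $\gamma_\infty$ into the range where a constant step is known to be safe. This raises a question:

*Where does the step size stop, and once it seems to have stopped, is the run finished?*

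We measure the second part by the **relapse probability**

$$R_T(\varepsilon)=\mathbb P\big(\|\nabla f(x^t)\|\ge\varepsilon\text{ for some }t\ge T\big).$$

For a safe constant step and a Polyak–Łojasiewicz (PL) function, Theorem 2 of their paper makes $R_T$ exponentially small. We show that (1) behaves differently, even on quadratics.

## 2 Related work

### Adaptive Step Sizes

Sublinear guarantees for adaptive variance reduction appear in [Dubois-Taine et al., 2021; Kavis et al., 2022; Batardière and Kwon, 2023; Jiang et al., 2026].

The closest positive result is due to Xie, Wu and Ward [2020], for AdaGrad-Norm under interpolation. They obtain a linear last-iterate rate when the initial step is safe. Otherwise they control the best iterate, with an additional $O(1/\varepsilon)$ iterations.

Ou and Wang [2026] prove last-iterate lower bounds for AdaGrad by designing a schedule of noise pulses. In our results the objective is fixed, and the only noise is the estimator's own i.i.d. sampling.

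### Stability and Criticality

Chemnitz and Engel [2024] characterize the minima that constant-step SGD can reach by the sign of a Lyapunov exponent. Moreau and Sontag [2003] study deterministic feedback that tunes a system to its stability boundary.

At a fixed critical parameter, long quiet phases with a random-walk law are known as on-off intermittency [Heagy et al., 1994]. The idea that sweeping a parameter through an instability produces power laws is due to Sornette [1994]. We know of no earlier result on the relapse law of (1), or on the law of its limiting step near the edge.

Two of our tools are borrowed: subharmonicity of Lyapunov exponents [Craig and Simon, 1983], and an area count in the spirit of Kac's recurrence lemma.

## 3 Our Contribution

- **A general obstruction.** Theorem 1 gives $R_T=e^{-o(T)}$ for every rule $h$, under local conditions on the estimator. It applies to individual instances, which need not be quadratic. The step size stays bounded away from zero up to the relapse.
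- **Power laws without fine tuning.** For JAGUAR and EF21, Theorem 2 gives $R_T\ge T^{-K}$ at every point of an open set of initial data.
- **Exact exponents.** Theorem 3 gives matching upper and lower bounds for the limiting step, the relapse probability and the expected error. The exponents do not depend on $\alpha$.

The power laws are proved only for a scalar model, and the exact exponents only for random initial data. Whether they hold in the generality of Theorem 1 remains open.

## 4 Main Part

**Notation.** The symbols $c,C$ denote positive constants independent of time, and $\asymp$ means equality up to such constants. A *word* is a finite sequence of samples. We write $S$ for $s_0$ plus the squared norms of the estimators already used.

### Unified Assumption

**Assumption 1.** The point $x^*$ satisfies $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$. The method has a state $z^t\in\mathbb R^D$ whose first block is $x^t-x^*$. The samples $\xi_t$ are i.i.d. on a finite set, with full support. The estimator $g^t$ is a function of $(z^t,\xi_t)$, and $z^{t+1}$ is a function of $(z^t,\xi_t,\gamma_t)$. Near $z=0$, locally uniformly in the step,

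$$\|g^t\|=O(\|z^t\|),\qquad z^{t+1}=M_{\xi_t}(\gamma_t)z^t+O(\|z^t\|^2),$$

where the matrices $M_\xi(\gamma)$ are polynomial in $\gamma$.

**Definition 1.** The *Lyapunov exponent* of a step $\gamma$ is
$$\lambda(\gamma)=\lim_{t\to\infty} t^{-1}\,\mathbb E\log\|M_{\xi_t}(\gamma)\cdots M_{\xi_1}(\gamma)\|.$$

The limit is also an infimum, and it holds almost surely without the expectation [Furstenberg and Kesten, 1960].

**Definition 2.** Initial data $(s_0,z^0)$ *reach* $\bar\gamma>0$ if, along at least one infinite sample sequence, $z^t\ne0$ for all $t$, $z^t\to0$ and $\gamma_t\to\bar\gamma$.

For the methods of Section 5, one sample sequence always gives the exact gradient. It is therefore enough to look at where the exact-gradient run stops.

### Convergence Guarantees

**Theorem 1.** Let Assumption 1 hold. Suppose that $\lambda(\bar\gamma)>0$ and that $\lambda$ is negative somewhere in $(0,\bar\gamma)$. Suppose also that for each $\gamma\in(0,\bar\gamma]$:

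1. the matrices $M_\xi(\gamma)$ have no common nontrivial invariant subspace;
2. some product of them has norm less than $1$.

Then there is $\varepsilon>0$ such that, for all initial data that reach $\bar\gamma$,
$$\lim_{T\to\infty}T^{-1}\log R_T(\varepsilon)=0 .$$
These include all data with $h(s_0)$ slightly above $\bar\gamma$ and $z^0\neq0$ small enough.

The level $\varepsilon$ does not depend on the initial data, so a relapse can far exceed the initial error.

Sharper results hold for the **lazy estimator**. Here $f(x)=Lx^2/2$ on $\mathbb R$, $p\in(0,1)$, $g^0=f'(x^0)\neq 0$, and

$$g^t=\begin{cases}f'(x^t)&\text{with probability }p,\\ g^{t-1}&\text{otherwise.}\end{cases}\tag{2}$$

The time $\tau\ge1$ between refreshes is geometric, and $\lambda(\gamma)=p\,\mathbb E\log|\gamma L\tau-1|$. On $(1/L,\infty)$ this function increases from $-\infty$, and it is positive at $2/L$. We call its zero $\gamma_c\in(1/L,2/L)$ the *edge*.

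**Theorem 2.** Consider (1)–(2), and let $\lambda(\bar\gamma)>0$. There is $\varepsilon>0$ such that all initial data that reach $\bar\gamma$ satisfy $R_T(\varepsilon)\ge T^{-K}$ for some $K$ and all large $T$.

**Theorem 3.** Consider (1)–(2) with $(s_0,x^0)$ uniform on a compact rectangle in $[0,\infty)\times(0,\infty)$. Suppose that an interior point of the rectangle reaches some $\bar\gamma>\gamma_c$. Fix a sufficiently small $\varepsilon>0$.

**(a)** For every $h$ and $p$, we have $\gamma_\infty<\gamma_c$ almost surely, and
$$\mathbb P(\gamma_\infty>\gamma_c-u)\asymp u^2\quad(u\downarrow0),\qquad R_T(\varepsilon)\ge c/T .$$
In particular, the last time at which $\|\nabla f(x^t)\|\ge\varepsilon$ has infinite mean.

**(b)** Let $p\ge1/2$ and $h(s)=\eta s^{-\alpha}$ with $0<\alpha<1$. Then almost every run converges linearly, while
$$R_T(\varepsilon)\asymp\frac1T,\qquad \sum_{t\ge T}\mathbb E\|\nabla f(x^t)\|^2\asymp\frac1T .$$

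In case (b), the mean squared gradient is thus of order $T^{-2}$ on average over $[T,CT]$, for large $C$. To ensure with probability $1-\delta$ that no further relapse occurs, one must wait $\Theta(1/\delta)$ iterations. A safe constant step needs $O(\log(1/\delta))$.

A constant step contracts in mean square between refreshes only if $\gamma L<2p/(2-p)$. For $p=1/2$ this threshold is $2/3$, whereas $\gamma_cL\approx1.37$. The adaptive step can therefore stop at twice the mean-square limit.

## 5 Family of Methods

### 5.1 Finite Sum Problem

Let $f=\frac1n\sum_if_i$, with Hessians that are Lipschitz near a stationary point $x^*$. Put $H_i=\nabla^2f_i(x^*)$ and assume $H=\frac1n\sum_iH_i\succ0$.

We consider **PAGE** [Li et al., 2021] and the variant of **L-SVRG** [Kovalev et al., 2020] that resets its reference point to the new iterate. The first is biased and the second is unbiased. The batch size is $b<n$ and the refresh probability is $p\in(0,1)$.

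**Lemma 1.** Suppose that the $H_i$ have no common nontrivial invariant subspace, and that the $H_i-H$ have no common null vector. Then both methods satisfy Assumption 1, as well as conditions 1–2 for $0<\gamma<2/\|H\|$. Moreover, $\lambda(\gamma)<0$ for small $\gamma>0$.

**Corollary 1.** Under these generic conditions, Theorem 1 applies at every $\bar\gamma<2/\|H\|$ with $\lambda(\bar\gamma)>0$. A convex example is $n=6$, $f_1=3x^2$, $f_2=\dots=f_6=0$, $b=1$ and $\bar\gamma=2/3$, with $p$ small.

### 5.2 Distributed Optimization and Coordinate Methods

Take the PL function $f(x)=Lx_1^2/2$ on $\mathbb R^d$, with $g^0=\nabla f(x^0)$. Only the first coordinate moves. On this function:

- **JAGUAR** [Veprikov et al., 2024] with $b$ coordinates is exactly (2) with $p=b/d$.
- **EF21** [Richtárik et al., 2021] with one node and the unscaled Rand-$k$ compressor is exactly (2) with $p=k/d$.

In both cases Shestakov et al. propose $h(s)=p^{1-\alpha}s^{-\alpha}$.

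**Corollary 2.** Use this rule with $p\le1/2$, $0<\alpha\le1/3$ and any $s_0\ge0$. All initial data with $\gamma_0L$ sufficiently close to $8/5$ reach a step above $\gamma_c$. Hence Theorem 2 applies to them, and Theorem 3(a) applies to rectangles of such data. Theorem 3(b) also applies when $p=1/2$.

## Appendix A. Convergence Guarantees

### A.1 Steering

In this subsection $y$ denotes the squared size of the state.

**Lemma 2.** Let $J$ be a compact interval containing $h(s_*)$. Suppose that two *moves* are available whenever $h(S)\in J$ and $y>0$ is small. Each is a word of bounded length that raises $S$ by an amount in $[cy,Cy]$. The *shrinking* move multiplies $y$ by a factor in $[c,1/4]$, and the *expanding* move by a factor in $[4,C]$.

Then there is $\delta>0$ with the following property. From any state with $h(S)\in J$ and $0<y\le\delta(s_*-S)$, some infinite sequence of moves keeps $y\asymp s_*-S$. Each move multiplies the gap $s_*-S$ by a factor in $[1/2,q]$, where $q<1$.

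*Proof.* Put $r=y/(s_*-S)$. Expand if $r\le\delta$, and shrink otherwise. A move multiplies the gap by a factor in $[1-Cr,1-cr]$. Choose $\delta$ so small that, for $r\le2C\delta$, the moves are available and $1-Cr\ge1/2$.

Expansion sends $r$ into $[4r,2Cr]$, and shrinking sends it into $[cr,r/2]$. Hence $r$ stays in $[\min(r_0,c\delta),2C\delta]$. ∎

Each move has probability bounded below. So from such a state, for all small $\rho$,

$$\mathbb P\big(\text{the run visits a state with }y\asymp s_*-S\asymp\rho^2\big)\ge\rho^{C}.\tag{3}$$

### A.2 Proof of Theorem 1

Write $M_u$ for the product along a word $u$. By condition 1, for $z\ne0$ the vectors $M_uz$ with $|u|<D$ span $\mathbb R^D$. By compactness, for fixed $\gamma$ and every matrix $B$,

$$\max_{|u|<D}\|BM_uz\|\ge c\|B\|\|z\|.\tag{4}$$

**Step 1: steerable steps.** Call $\gamma$ *steerable* if every $z\ne0$ admits words $u,v$ with
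$$0<\|M_uz\|<\|z\|/2,\qquad\|M_vz\|>2\|z\|,$$
each of which changes the first block at some step. By compactness of the sphere, the steerable steps form an open set.

We claim that $\gamma\in(0,\bar\gamma]$ is steerable if $\lambda(\gamma)\ge0$. No product vanishes, since otherwise $\lambda=-\infty$. The products are also unbounded. Otherwise every $M_\xi$ would be nonexpansive in the norm $\sup_u\|M_uz\|$, and a power of the product in condition 2 would be a strict contraction. This would give $\lambda<0$.

Apply (4) with $B$ a large product, or a high power of the contracting product. It follows that any nonzero state can be made arbitrarily large, or arbitrarily small and nonzero. To ensure that the first block changes, first use (4) to make that block nonzero, and then shrink the whole state below the norm of that block. This proves the claim.

**Step 2: a critical step.** Choose $\gamma_-\in(0,\bar\gamma)$ with $\lambda(\gamma_-)<0$. Let $a$ be the largest non-steerable point of $[\gamma_-,\bar\gamma]$, or $\gamma_-$ if there is none. Then $\lambda(a)<0$. Put
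$$\gamma_*=\inf\{\gamma>a:\lambda(\gamma)>0\}.$$

Along $t=2^k$, the functions in Definition 1 are subharmonic in $\gamma\in\mathbb C$ and decrease. So $\lambda$ is subharmonic. Upper semicontinuity gives $\gamma_*>a$ and $\lambda(\gamma_*)\ge0$.

A segment is non-thin at its endpoints [Ransford, 1995, Theorem 3.8.3]. This means that $\lambda(\gamma_*)=\limsup_{\gamma\uparrow\gamma_*}\lambda(\gamma)\le0$. Hence $\lambda(\gamma_*)=0$, $\gamma_*<\bar\gamma$, and a compact neighborhood $J$ of $[\gamma_*,\bar\gamma]$ is steerable.

**Step 3: moves.** By compactness, finitely many words serve all of $J$ and all directions, with uniform margins. Over such a word, the true dynamics differs from the linear dynamics with frozen step by $O(\|z\|^2)$. A change of order $\|z\|$ in the first block forces $\|g^t\|\ge c\|z\|$.

So Lemma 2 applies with $y=\|z\|^2$. The target $h^{-1}(\bar\gamma)$ proves the last sentence of the theorem. From now on the target is $s_*=h^{-1}(\gamma_*)$. Data that reach $\bar\gamma$ satisfy the hypothesis of Lemma 2 after a finite word.

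**Step 4: waiting.** Fix $\beta>0$ and apply (3) with $\rho=e^{-5\beta T}$. Call the resulting state $z$.

Consider $T$ further independent matrices at the step $\gamma_*$, with product $\Pi$. With probability tending to $1$:

- $\|\Pi\|\ge e^{-\beta T}$, because $\lambda(\gamma_*)=0$;
- every consecutive subproduct has norm at most $e^{\beta T}$.

For the second assertion, choose $k$ such that a product of $k$ matrices has expected log-norm below $\beta k/2$. Then apply the strong law to blocks of length $k$.

By (4), some fixed word $u$ with $|u|<D$ also gives $\|\Pi M_uz\|\ge ce^{-\beta T}\rho$, with probability at least $c$. Run $u$, followed by these $T$ samples. The frozen linear trajectory $\bar z^t$ has norm at most $Ce^{\beta T}\rho$.

As long as the true trajectory obeys twice this bound, we have $|\gamma_t-\gamma_*|\le CTe^{2\beta T}\rho^2$. Each one-step error is then at most $Ce^{2\beta T}\rho^2$. Propagating these errors gives
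$$\|z^t-\bar z^t\|\le CTe^{3\beta T}\rho^2=o(e^{-\beta T}\rho),$$
which closes the induction. At the end, $ce^{-6\beta T}\le\|z^t\|=o(1)$ and $S=s_*+o(1)$.

**Step 5: relapse.** Now $O(\beta T)$ expanding moves bring the norm to a fixed small level $r_1$. They add $O(r_1^2)$ to $S$, so the step stays in $J$. By (4), one more short word gives $\|x^t-x^*\|\ge cr_1$, and hence $\|\nabla f(x^t)\|\ge\varepsilon$.

Thus $R_T(\varepsilon)\ge ce^{-C\beta T}$ for large $T$, with $C$ and $\varepsilon$ independent of $\beta$. Let $\beta\to0$. ∎

### A.3 Proof of Theorem 2

Rescale so that $L=1$. An *epoch* runs from one refresh to the next. Let $\tau_n$ be the length of epoch $n$. Let $S_n$ and $y_n=e^{Y_n}$ be the values of $S$ and $x^2$ at its start. With $a(\gamma,\tau)=2\log|\gamma\tau-1|$,

$$S_{n+1}=S_n+\tau_ny_n,\qquad Y_{n+1}=Y_n+a\Big(\frac1{\tau_n}\sum_{j=1}^{\tau_n}h(S_n+jy_n),\ \tau_n\Big).\tag{5}$$

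A reached step satisfies $\bar\gamma<2$, since otherwise no epoch decreases $y$. The function $\lambda$ is continuous with values in $[-\infty,\infty)$, and equals $-\infty$ at the points $1/k$.

Let $\gamma_*=h(s_*)$ be the largest zero of $\lambda$ below $\bar\gamma$. A compact neighborhood $J\subset(0,2)$ of $[\gamma_*,\bar\gamma]$ avoids all the points $1/k$. On $J$ we have $|\gamma\tau-1|\ge c\tau$, so $a$ is Lipschitz in $\gamma$, uniformly in $\tau$. Several epochs of length one form a shrinking move, and one long epoch forms an expanding move.

By (3), at polynomial cost in probability we may start from $y_0\asymp s_*-S_0\asymp T^{-10}$. The walk $W_n=\sum_{k<n}a(\gamma_*,\tau_k)$ has mean zero and finite positive variance. Its first positive time $\sigma$ satisfies $\mathbb P(\sigma>n)\sim cn^{-1/2}$ [Feller, 1971, XII.7 and XVIII.5]. So with probability at least $cT^{-1/2}$,
$$T<\sigma\le T^2\qquad\text{and}\qquad\sum_{k<T^2}\tau_k\le T^4 .$$

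On this event, induction over $n\le\sigma$ gives
$$|S_n-s_*|\le CT^{-6},\qquad |Y_n-Y_0-W_n|\le CnT^{-6}\le1 .$$
Hence $y_\sigma\ge cT^{-10}$. At most $O(\log T)$ expanding moves bring $y$ to a constant level, as in Step 5 above. ∎

### A.4 Theorem 3: lower bounds

From now on $s_c=h^{-1}(\gamma_c)$ and $W_n=\sum_{k<n}a(\gamma_c,\tau_k)$. For $\gamma$ in a compact subset of $(1,\infty)$,

$$c\le\partial_\gamma a(\gamma,\tau)\le C,\qquad a(\gamma,\tau)\ge-C,\qquad\tau\le Ce^{a(\gamma,\tau)/2}.\tag{6}$$

If $\gamma_\infty\ge\gamma_c$, then $Y_n\ge Y_0+W_n$ for all $n$. Since $\limsup W_n=\infty$ almost surely, $S_n$ would be unbounded, a contradiction. Hence $\gamma_\infty<\gamma_c$ almost surely.

**Lemma 3.** The map $F_\tau:(S,Y)\mapsto(S',Y')$ given by (5) is injective and has Jacobian at least $1$ on the set where $h(S')>1$.

*Proof.* The shear $(S,Y)\mapsto(S',Y)$ is injective and preserves area. For fixed $S'$,
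$$Y'=Y+2\log\Big(\sum_{j=1}^\tau h\big(S'-(\tau-j)e^Y\big)-1\Big).$$
This has derivative at least $1$ in $Y$, because $h$ decreases. ∎

**Lemma 4.** For some $K_1$ and all large $T$, with probability at least $cT^{-1/2}$,
$$\sum_{n<T}(n+1)\tau_ne^{W_n}\le K_1\qquad\text{and}\qquad-K_1\sqrt T\le W_T\le-\sqrt T .$$

*Proof.* We use Theorem 3.2 of Pemantle and Peres [1995]. For a centered walk of finite positive variance, and an increasing $\varphi>0$ with $\sum_n n^{-3/2}\varphi(n)<\infty$, it provides $n_0$ such that
$$\mathbb P\big(W_n\le-\varphi(n)\text{ for }n_0\le n\le T\big)\ge cT^{-1/2}.$$

Take $\varphi(n)=n^{1/4}$. The increments are bounded below, so on this event $W_n\le C_0-n^{1/4}$ for all $n\le T$. By (6), $\tau_ne^{W_n}\le Ce^{(W_n+W_{n+1})/2}$, which bounds the sum.

This event and $\{W_T\le-\sqrt T\}$ are both decreasing in the increments. By Harris's inequality and the central limit theorem, their intersection has probability at least $cT^{-1/2}$.

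Let $\sigma$ be the first time $W$ exceeds $C_0$. The overshoot has finite mean, because the ladder heights do [Feller, 1971, XVIII.5]. Optional stopping gives $\mathbb E[C_0-W_T;\sigma>T]\le C$. Therefore
$$\mathbb P(\sigma>T,\ W_T<-K_1\sqrt T)\le C/(K_1\sqrt T).$$
Take $K_1$ large. ∎

**Lemma 5 (descent to the edge).** Fix a small $c_1>0$ and put $\delta=c_1T^{-1/2}$. There is a fixed $n_1$ such that, for large $T$, with probability at least $c/T$ the state after $n_1+T$ epochs satisfies
$$\delta\le S-s_c\le2\delta,\qquad-2K_1\sqrt T\le Y\le-\sqrt T/2 .$$

*Proof.* **Covering a box.** Start from the interior point in the theorem. By Lemma 2, some sequence of epochs of bounded length has all steps above $\gamma_c$ and satisfies $s_c-S_n+y_n\le Cq^n$, with $q<1$. By Lemma 3, the maps along this orbit are locally open.

In the norm $|S|+\beta|Y|$ we have $\|DF_\tau-I\|\le C\beta+Cy/\beta$. Choose $\beta$ with $2C\beta<1-\sqrt q$. On balls of a fixed radius around late points of the orbit, $\|DF_\tau-I\|\le2C\beta$.

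By the contraction principle, the image of a smaller concentric ball of radius $r$ contains the ball of radius $r\sqrt q$ around the next point. So after $n$ epochs the image of the rectangle contains a ball of radius $cq^{n/2}$ around $(S_n,Y_n)$.

For a large fixed $n=n_1$, this ball contains a box $[s_c-\kappa,s_c+\kappa]\times I$. Here $\kappa$ is as small as we wish, and $2K_1e^Y<\kappa$ on $I$. The Jacobian of the composed map is bounded near the starting point. Hence the law of the state dominates a positive multiple of Lebesgue measure on the box.

**Hitting the edge.** Restart the epoch count at the box. Fix $Y_0\in I$ and epoch lengths as in Lemma 4, and vary $s=S_0$. Put
$$\Phi(s)=\sum_{n<T}(S_T-S_n)=\sum_{n<T}(n+1)\tau_ny_n .$$

Suppose that $S_T\ge s_c$ and $\Phi\le\kappa$. By (6),
$$Y_{n+1}-Y_n\le a(\gamma_c,\tau_n)+C(S_T-S_n).$$
Thus $y_n\le2y_0e^{W_n}$ for $n\le T$, and so $\Phi\le2K_1y_0<\kappa$.

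At $s=s_c+\kappa$, induction gives $y_n\le y_0e^{W_n}$, so both suppositions hold. Let $[s_1,s_c+\kappa]$ be the maximal interval in the box on which they hold. There $\Phi<\kappa$, and $s_1\ge s_c-\Phi(s_1)>s_c-\kappa$. By continuity, $S_T(s_1)=s_c$.

On this interval put $m=\max_{n\le T}|\partial_sS_n|$. Each $S_n+jy_n$ is a convex combination of $S_n$ and $S_{n+1}$ with fixed weights. So (5) gives $|\partial_sY_n|\le Cnm$, and then $m\le1+C\Phi m$. Hence $m\le2$.

It follows that $S_T-s_c\in[\delta,2\delta]$ on a set of values $s$ of measure at least $\delta/2$. On that set,
$$Y_0+W_T-CT\delta\le Y_T\le Y_0+W_T+1,$$
which gives the bounds on $Y$. The total probability is at least $cT^{-1/2}\delta$. ∎

**Lemma 6 (return).** There are $u_0,c_2,\ell>0$ with the following property. From any state with $u=S-s_c\in[0,u_0]$ and $u|Y|\le c_2$, the run reaches $Y>-\ell$ with probability at least $1/8$.

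*Proof.* Write $a=a(\gamma_c,\tau)$. It is centered and nonconstant, so $\mathbb Ee^{va}\ge e^{c_0v^2}$ for $v\in[0,1]$.

Let $Y\le-\ell$ and $G=\{\tau\le y^{-1/4}\}$. For large $\ell$ we have $\mathbb E[e^{va};G^c]\le y$. On $G$, the next state satisfies
$$u'\le u+y^{3/4},\qquad Y+a-C_1u'\le Y'<0 .$$
Consequently $u'Y'\ge u(Y+a-C_1u)-y^{2/3}$.

Put $K=C_1/c_0$ and $\psi=e^{KuY}+e^{Y/2}$. Choose $u_0\le1/K$ small, and then $\ell$ large. Since $e^{-KC_1u^2}\mathbb Ee^{Kua}\ge1$,
$$\mathbb E[\psi';G]\ge(e^{KuY}-y)(1-Ky^{2/3})+(1+c)y^{1/2}\ge\psi .$$

Set $\psi$ to zero if $G$ fails, and stop when $Y>-\ell$ or $u>u_0$. This gives a submartingale bounded by $2$. It starts above $1/2$ if $c_2=(\log2)/K$.

If the process continues forever, then $\sum_n y_n<\infty$ and $\psi\to0$. If it stops with $Y\le-\ell$, then $\psi\le e^{-Ku_0\ell}+e^{-\ell/2}\le1/4$. So the desired probability $P$ satisfies $1/2\le2P+1/4$. ∎

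**Relapse.** With $4c_1K_1\le c_2$, Lemmas 5 and 6 give $R_T(e^{-\ell/2})\ge c/T$.

**Limiting step.** Start from a state given by Lemma 5. Let $W'$ be the walk with increments $a(h(s_c+\delta),\tau_n)$, whose mean is at most $-2c_3\delta$. For small $c_4$, the process $\exp\big(c_4\delta(W_n'+c_3\delta n)\big)$ is a supermartingale.

By the maximal inequality, with probability at least $1-e^{-c_1c_4/4}$,
$$W'_n\le\sqrt T/4-c_3\delta n\qquad\text{for all }n.$$
By (6) and induction, $W'$ dominates the change in $Y$, and the total future increase of $S$ is at most $Ce^{-\sqrt T/4}/\delta\le\delta$. Hence $\mathbb P(S_\infty\le s_c+3\delta)\ge c\delta^2$. Since $h'(s_c)<0$, this is the required lower bound.

### A.5 Theorem 3: upper bounds

**Lemma 7 (area bound).** Fix $s_{\max}>s_c$ with $h(s_{\max})>1$. For large $M$, the probability that at least one of the following events occurs is at most $C/M$:

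1. $S_n\le s_{\max}$ and $y_n\ge n^{-3}$ for some $n\in[M,2M]$;
2. $S_M\le s_c+M^{-1/2}$.

*Proof.* Let $U$ be the initial rectangle in the coordinates $(S,Y)$. The initial density is bounded, and $y\ge y_{\min}>0$ on $U$.

Take a two-sided i.i.d. sequence of epoch lengths. For each integer $m\in[M/3,2M/3]$, start a run at time $-m$. Let $E_m\subset U$ be the set of starting points for which one of the two events occurs. Let $E_m'$ be its image at time $0$.

By Lemma 3, $|E'_m|\ge|E_m|$ and backward orbits are unique. Every visit to $U$ raises $S$ by at least $y_{\min}$. So a point lies in at most $s_{\max}/y_{\min}$ of the sets $E'_m$. By stationarity, the probability in question is at most
$$\frac CM\,\mathbb E\Big|\bigcup_mE'_m\Big|.$$
It remains to bound this expected area by a constant.

For $S\in[y_{\min},s_{\max}]$ put $\Lambda=\mathbb E\,a(h(S),\tau)$. By (6), $|\Lambda|\asymp|S-s_c|$. Consider the sums of $a(h(S),\tau_i)-\Lambda$ over at most $2M$ epochs, taken forward or backward from time $0$. Let $\Delta(S)$ be their largest absolute value plus $C_0\sqrt M$, with $C_0$ large. The inequalities of Doob and Rosenthal give $\mathbb E\Delta^3\le CM^{3/2}$, uniformly in $S$.

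Let $(S,Y)\in E'_m$, so that $Y\le\log s_{\max}$. All earlier steps were at least $h(S)$. Therefore $m\Lambda\le\Delta$ and $Y\ge m\Lambda-\Delta$.

In case 1, the later steps before epoch $n$ lie in $(1,h(S)]$. This gives $(n-m)\Lambda\ge-\Delta$, where $n-m\ge M/3$. In case 2, $\Lambda\ge-CM^{-1/2}$. In both cases,
$$|\Lambda|\le3\Delta/M,\qquad-3\Delta\le Y\le\Delta .$$

The expected area is therefore at most
$$4\int\mathbb E\big[\Delta;\ \Delta\ge cM|S-s_c|\big]\,dS\le C\int_0^\infty\min\big(M^{1/2},M^{-1/2}u^{-2}\big)\,du\le C.\qquad∎$$

Case 2 with $M\asymp u^{-2}$ completes part (a).

For part (b), let $\theta_n=h(S_n+y_n)$ be the first step of epoch $n$. That epoch multiplies $|x|$ by at most $B(\theta_n,\tau_n)$, where
$$B(\theta,\tau)=\max(1-\theta,\ \tau\theta-1).$$

The function $\theta\mapsto\mathbb EB$ is convex. It equals $1$ at $0$ and $1/p-1\le1$ at $1$. By strict Jensen's inequality, $\mathbb E\sqrt B<1$ on $(0,1]$. Also, $\mathbb EB^r=1-r\theta+O(\theta^2)$ near $0$, for each $r>0$. So for some $\theta_+\in(1,\gamma_c)$,

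$$\mathbb E\sqrt{B(\theta,\tau)}\le e^{-c\theta}\qquad\text{for }0<\theta\le\theta_+.\tag{7}$$

Put $s_+=h^{-1}(\theta_+)$, and let $N_+$ be the first $n$ with $S_n+y_n\ge s_+$.

**Lemma 8 (stable region).** Uniformly over initial states with $S_0+y_0$ in a compact subset of $(0,\infty)$,
$$\|y_{N_++k}\mathbf 1_{N_+<\infty}\|_{L^2}\le C(k+1)^{-3},\qquad\Big\|\sum_ny_n\Big\|_{L^2}\le C .$$

*Proof.* We have $\sum_{n<N_+}y_n\le s_+$, so the first bound implies the second.

For $n<N_+$ we have $S_{n+1}+y_{n+1}\le s_++C\tau_n^2y_n$. Since $\tau_n$ is independent of the past, for every $m\ge1$,
$$\mathbb E\big[(S_{N_+}+y_{N_+})^m;N_+<\infty\big]\le C+C\,\mathbb E\sum_{n<N_+}y_n^m\le C .$$

Restart the epoch count at $N_+$. If $\theta_k$ is small enough, then $\mathbb EB^{2m}\le1$. Otherwise $y_k$ is bounded. Hence $\mathbb Ey_k^m\le C_m(k+1)$.

Choose $\zeta>0$ with $\beta=1-\alpha(1+2\zeta)>0$. Consider the event that $S_0,y_j,\tau_j\le k^\zeta$ for all $j\le k$. By the moment bounds, its complement has probability smaller than any power of $1/k$. By Cauchy–Schwarz, the same holds for the complement's contribution to $\mathbb Ey_k^2$.

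On the event, $\sum_{j<k}\theta_j\ge ck^\beta$ and $y_k^2\le k^{2\zeta}y_k^{1/4}$. By (7), $y_k^{1/4}\exp(c\sum_{j<k}\theta_j)$ is a supermartingale. So the event contributes at most $Ck^{2\zeta}e^{-ck^\beta}$. ∎

**Almost sure rate.** Lemma 8 gives $\mathbb ES_\infty<\infty$, so $\gamma_\infty>0$. If $\gamma_\infty<\theta_+$, convergence of the last supermartingale shows that $y_n$ decays geometrically.

Otherwise all steps exceed $1$. Then $Y_{n+1}-Y_n\le a(\gamma,\tau_n)$ eventually, for some rational $\gamma\in(\gamma_\infty,\gamma_c)$. The strong law again gives geometric decay.

Within epoch $n$ we have $|x^t|^2\le C\tau_n^2y_n$, and $n/t\to p$. So almost every run converges linearly.

**Expected error.** We show that $\mathbb E\sum_{n\ge2N}y_n\le C/N$. Let $\sigma$ be the first $n\ge N$ with $y_n\ge n^{-3}$. Each of the following contributes $O(N^{-2})$:

- the terms before $\sigma$;
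- the event $N_+\le N$, by Lemma 8;
- the event that $\tau_n>\sqrt n$ for some $n\ge N$, by Lemma 8 and Cauchy–Schwarz.

It remains to bound $\sum_{n\ge\sigma}y_n$ on the event
$$\mathcal H=\{N_+>N,\ \sigma<\infty,\ \tau_n\le\sqrt n\text{ for }N\le n<\sigma\}.$$
On $\mathcal H$ we have $S_\sigma+y_\sigma\le s_++o(1)$. Apply Lemma 7 with $s_{\max}>s_+$ and $M=N,2N,4N,\dots$ to obtain $\mathbb P(\mathcal H)\le C/N$. By the strong Markov property at $\sigma$ and Lemma 8, the remaining contribution is at most $C\,\mathbb P(\mathcal H)$.

Finally, epoch $n$ contributes at most $C\tau_n^3y_n$ to $\sum_t|x^t|^2$, and $\tau_n$ is independent of $y_n$. Iteration $T$ falls before epoch $pT/2$ with exponentially small probability. That event is negligible by Cauchy–Schwarz. Therefore
$$\frac{c\,\varepsilon^2}{T}\le\varepsilon^2R_T(\varepsilon)\le\sum_{t\ge T}\mathbb E|x^t|^2\le\frac CT.\qquad∎$$

## Appendix B. Family of Estimators

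### B.1 PAGE and L-SVRG

*Proof of Lemma 1.* Put $x^*=0$. Assumption 1 follows from Taylor's formula, with the linear maps listed below.

These maps are affine in the batch Hessian. Since $b<n$, the batch Hessians have the same affine hull as the $H_i$. An invariant subspace $V\ne0$ is therefore also invariant when the batch Hessian is replaced by any $H_i$ or by $H$.

**PAGE.** The state is $(x,g)$. With $x'=x-\gamma g$, a refresh gives $(x',Hx')$, and any other step gives $(x',g-\gamma H_ig)$. Taking differences, $(x,g)\in V$ implies $(0,(H_i-H)g)\in V$.

After a refresh if necessary, $V$ contains a vector with $g\ne0$. It then contains some $(0,v)\ne0$. A refresh sends any $(0,v)$ to $-\gamma(v,Hv)$, so $X=\{x:(x,Hx)\in V\}$ is nonzero.

For $x\in X$, the same operations give $Hx\in X$ and $(H_i-H)Hx\in X$. Since $HX=X$, the space $X$ is invariant under every $H_i$, and so $X=\mathbb R^d$. The ranges of the symmetric matrices $H_i-H$ span $\mathbb R^d$. Hence $V=\mathbb R^{2d}$.

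**L-SVRG.** The state is $(x,v)$, where $v=x-w$ and $w$ is the reference point. Here $g=Hx+(H_i-H)v$. A refresh gives $(x-\gamma g,0)$, and any other step gives $(x-\gamma g,v-\gamma g)$.

Taking differences, $(x,v)\in V$ implies $((H_i-H)v,0)\in V$. So $X=\{x:(x,0)\in V\}$ is nonzero. For $x\in X$ we obtain $Hx\in X$, $(0,Hx)\in V$ and $(H_i-H)Hx\in X$. Again $X=\mathbb R^d$ and $V=\mathbb R^{2d}$.

For both methods, repeated refreshes perform gradient descent. This gives condition 2 when $\gamma<2/\|H\|$. At a constant step, an epoch multiplies $x$ by
$$A=I-\gamma\tau H+O(\gamma^2\tau^2e^{C\gamma\tau}).$$
Thus $\mathbb E\|A\|<1$, and hence $\lambda(\gamma)<0$, for small $\gamma$. ∎

*The example in Corollary 1.* For both methods, the multiplier of an epoch of length $k$ has the law of
$$A_k=1-\tfrac23\sum_{j=0}^{k-1}(-3)^{m_j},$$
where $m_j$ counts the draws of $f_1$ among the first $j$ samples.

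Each $3A_k$ is an odd integer, and $\max(|3A_k|,|3A_{k+1}|)\ge3^{m_k}$. Pairing consecutive lengths gives
$$\mathbb E\log|3A_\tau|\ge\frac{\log3}{6}\sum_{k\ge1}(2k-1)\,\mathbb P(\tau=2k),$$
which tends to infinity as $p\to0$. So $\lambda(2/3)=p\,\mathbb E\log|A_\tau|>0$ for small $p$. ∎

### B.2 JAGUAR and EF21

*Proof of Corollary 2.* Let $L=1$ and refresh at every step. While the steps lie in $(1,\gamma_0]$, we have $0<y_{n+1}\le(\gamma_0-1)^2y_n$. Summing this geometric series gives, by induction,
$$\gamma_n\ge\gamma_0\big(\gamma_0(2-\gamma_0)\big)^\alpha,$$
provided the right side exceeds $1$. For $\gamma_0=8/5$ and $\alpha\le1/3$ it exceeds $11/8$, because $(8/5)^3\cdot16/25>(11/8)^3$. The same holds for nearby $\gamma_0$.

It remains to show that $\gamma_c<11/8$. For $p=1/2$,
$$\mathbb E\log(11\tau-8)\ge\frac{16\log3+8\log14+4\log25+2\log36+\log47+\log58}{32}>2.082>\log8 .$$
Decreasing $p$ makes $\tau$ stochastically larger. So $\lambda(11/8)>0$ for all $p\le1/2$. ∎
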